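# A Phase Transition for Perimeters and Areas of Extremal Random Polygons with Many Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $n$ independent uniform points on the unit circle. Consider the largest perimeter and area of an inscribed $m$-gon, and the smallest perimeter and area of a circumscribed $m$-gon, determined by $m$ of these points. Koroleva and Nikitin showed that for fixed $m$ these statistics have Weibull limits. We let $m$ grow, with $n^{\varepsilon}\le m\le n^{1-\varepsilon}$, and prove that a phase transition occurs at $m=n^{3/5}$.

Up to powers of $\log n$, the variance of each statistic (truncated in the circumscribed case) is $m^{-4/3}n^{-4}$ below this threshold and $m^{-1/2}n^{-9/2}$ above it. If $m$ exceeds the threshold by a suitable power of $\log n$, the statistics are asymptotically normal. If $m$ is below it by such a power, doubling $n$ amounts to taking the better of two independent copies, so normality cannot hold for both sample sizes. We do not identify the limit law in that range.

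## 1. Introduction

### 1.1. $U$-max-statistics and random polygons

Let $h$ be a symmetric kernel of degree $m$. Its average over the $m$-element subsets of a sample is a $U$-statistic. Its maximum over these subsets is a *$U$-max-statistic*, a notion due to Lao and Mayer [1].

The basic geometric examples are built from independent uniform points $U_1,\dots,U_n$ on the unit circle. Let $H_1$ and $H_2$ be the largest perimeter and area of a convex $m$-gon with vertices among these points. Let $H_3$ and $H_4$ be the smallest perimeter and area of a circumscribed $m$-gon touching the circle at $m$ of them. The last two can be infinite, so we truncate them at $20$.

For a polygon with central angles $t_1,\dots,t_m$, the four kernels are $\sum_s\varphi_i(t_s)$, where
$$\varphi_1(t)=2\sin\tfrac t2,\quad \varphi_2(t)=\tfrac12\sin t,\quad \varphi_3(t)=2\tan\tfrac t2,\quad \varphi_4(t)=\tan\tfrac t2 .$$
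Write $\Delta_i=\Delta_i(n,m)=|H_i-m\varphi_i(2\pi/m)|$ for the deviation from the value at the regular polygon. Inscribed triangles were treated by Lao and Mayer, and general $m$ by Koroleva and Nikitin.

**Theorem A** [2]. *For fixed $m\ge3$ and $t>0$,*
$$\lim_{n\to\infty}\mathbf P\{n^{\frac{2m}{m-1}}\Delta_i\le t\}=1-\exp\{-t^{\frac{m-1}2}/K_{im}\},\qquad K_{im}=m^{\frac32}\,\Gamma\big(\tfrac{m+1}2\big)\big(2\pi|\varphi_i''(\tfrac{2\pi}m)|\big)^{\frac{m-1}2}.$$

Later work extended this result to other densities [3], to general smooth kernels [4] and to points in a disc [5]. These papers keep $m$ fixed and rely on Poisson approximation. The last section of [2] lets $m\to\infty$ in the constants $K_{im}$, finds that they coincide in pairs, and asks for a general reason.

### 1.2. Polygons with a growing number of vertices

We let $m$ grow polynomially with $n$. Nearly optimal polygons then come in large overlapping families, and the natural description is that of a directed path in a random medium. The index of a vertex is the time, and its displacement from a regular polygon is the position.

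We show that a stretch of $k$ sides has the Kardar–Parisi–Zhang (KPZ) scales $k^{1/3}$ for the cost and $k^{2/3}$ for the displacement. The displacement is measured in mean sample spacings, and the regular polygon repeats itself after a rotation by $n/m$ such units. The transition occurs when $m^{2/3}=n/m$.

Comparable finite-width results are known in other models. Chatterjee and Dey [6] proved a central limit theorem for first passage percolation in thin cylinders, and we use their idea of cutting into blocks. The sharp width was reached for longest increasing paths in [7], and for the stationary KPZ equation on a torus in [8]. Those proofs use exact solvability or an explicit invariant measure. We know of neither for polygons.

Our main tool is an integration by parts formula that expresses a covariance of optimal costs through the point where two optimal paths merge. The closest earlier formulas that we know are the Gaussian ones of Gu and Quastel [9], Rassoul-Agha, Shen, Zhang and Zheng [10], and Gu, Quastel and Xian [11]. Shear invariance is used as in [12]. The relation between cost and displacement is classical; see [13, 14].

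KPZ behaviour beyond solvable models has recently been obtained for lattice models with product invariant measures [15]. That paper also describes preprints of Armstrong and of Bou-Rabee, Yang and Zhang, which report it for certain planar percolation models. We use none of these results.

## 2. Inscribed and circumscribed polygons

### 2.1. Main theorems

Fix $0<\varepsilon<1/4$. Throughout, $n$ is large, $i\in\{1,2,3,4\}$, and
$$n^\varepsilon\le m\le n^{1-\varepsilon}.\tag{2.1}$$
Constants $C,c>0$ depend only on $\varepsilon$. Put $(\kappa_1,\kappa_2,\kappa_3,\kappa_4)=(1,2,2,1)$.

**Theorem 1.** *There are an absolute constant $\mu_0>0$ and a constant $C$ such that, under (2.1):*

*(a) with probability at least $1-e^{-\log^2n}$,*
$$|n^2\Delta_i-\kappa_i\pi^3\mu_0|\le (m^{-2/3}+m/n)\log^Cn;$$

*(b)*
$$\log^{-C}n\le\frac{\operatorname{Var}H_i}{\max\{m^{-4/3}n^{-4},\ m^{-1/2}n^{-9/2}\}}\le\log^Cn .$$

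**Theorem 2.** *There is $C$ such that, if $n^{3/5}\log^Cn\le m\le n^{1-\varepsilon}$, then $(H_i-\mathbf EH_i)/\sqrt{\operatorname{Var}H_i}$ converges in law to the standard normal distribution.*

**Theorem 3.** *There is $C$ such that the following holds if $n^\varepsilon\le m\le n^{3/5}\log^{-C}n$.*

*(a) With probability tending to one, the $m$ optimal points are all within $o(1/m)$ of the corresponding vertices of one regular $m$-gon.*

*(b) Put $\xi_{n,m}=n^2\Delta_i(n,m)$. One can couple $\xi_{2n,m}$ with independent copies $\xi',\xi''$ of $\xi_{n,m}$ so that*
$$\frac{\xi_{2n,m}-\min(\xi',\xi'')}{\sqrt{\operatorname{Var}\xi_{n,m}}}\to0\quad\text{in probability}.$$
*In particular, the conclusion of Theorem 2 cannot hold for both $(n,m)$ and $(2n,m)$.*

Thus the exponent $3/5$ in Theorem 2 cannot be lowered.

**Conventions.** The symbol $\Lambda$ denotes a power of $\log n$ whose exponent may change from line to line. Numbered symbols $\Lambda_1,\Lambda_2,\dots$ are fixed powers.

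A statement holds *with overwhelming probability* (w.o.p.) if, for every $A$, the exponents in it can be chosen so that it fails with probability at most $\exp(-\log^An)$. After Section 3 we keep $A=3$. Our variables have polynomially bounded moments, so such exceptional events are negligible in means and variances.

We use three standard facts about unit Poisson processes $\Pi$; see [16] for the first two.

- *Mecke's formula.* The mean of $\sum h(x_1,\dots,x_r,\Pi\setminus\{x_1,\dots,x_r\})$, summed over distinct points of $\Pi$, equals $\int\mathbf Eh(x_1,\dots,x_r,\Pi)\,dx$.
- *Harris's inequality.* Increasing square integrable functionals of $\Pi$ are nonnegatively correlated.
- On an interval of length $N$, changing the intensity to $1+t$, with $|t|\le\frac12$, changes the law by at most $C|t|\sqrt N$ in total variation.

### 2.2. Reduction to a single functional

Rescale the circle to $\mathbb R/n\mathbb Z$ and put
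$$L=n/m,\qquad \ell=L^{3/2},\qquad \sigma^2=\max\{m^{2/3},\,mL^{-1/2}\}.$$
The threshold $m=n^{3/5}$ is the equation $m=\ell$.

Define $V$ by $V(0)=V'(0)=0$ and $V''(u)=2+2u/L$ for $|u|\le L/2$. Continue $V''$ by the constants $1$ and $3$ outside this interval. Then
$$1\le V''\le3,\qquad |V'(u)-2u|\le u^2/L,\qquad V(u)=u^2+\frac{u^3}{3L}\quad(|u|\le L/2).$$

A *chain* is a sequence $x_0\le\dots\le x_k$ whose interior terms belong to the given point set. Its *steps* are $u_s=x_s-x_{s-1}-L$, its *cost* is $\sum V(u_s)$, and its *drift* is $z=\sum u_s$. It is *closed* if $x_0$ also belongs to the set and $x_k=x_0+n$. Let $\mathcal E$ be the least cost of a closed chain with $m$ steps.

**Lemma 2.1.** *Suppose that every interval of length $\lambda\ge1$ contains a point, and that $|z|/k+\lambda\log2k\le cL$. Let the cost of a chain be within $4\lambda^2$ of the minimum for its ends and its number of steps. Then $|u_s-z/k|\le C\lambda\log 2k$ for all $s$.*

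*Proof of Lemma 2.1.* A block of $j$ consecutive steps with mean $\bar u$ costs at least $jV(\bar u)+\frac12\sum(u_s-\bar u)^2$. Points chosen within $\lambda$ of the arithmetic progression joining its ends cost at most $jV(\bar u)+6\lambda^2j$. Hence $\sum(u_s-\bar u)^2\le20\lambda^2j$, and the mean step of each half of the block is within $C\lambda$ of $\bar u$. Now bisect repeatedly. $\square$

Concatenating two chains may create a vertex outside the point set. Replacing it by the point nearest to the midpoint of its neighbours adds at most $3\lambda^2$ to the cost. We call this a *repair*.

Let $\mathcal E^*$ be defined like $\mathcal E$ for a unit Poisson process on $\mathbb R/n\mathbb Z$, with $\mathcal E^*=0$ if the process is empty.

**Lemma 2.2.** *W.o.p.,*
$$\frac{mn^2\Delta_i}{\kappa_i\pi^3}=\mathcal E+O(\Lambda/m),$$
*and the polygon attaining $H_i$ has cost $\mathcal E+O(\Lambda/m)$. Moreover, there is a coupling in which $|\mathcal E-\mathcal E^*|\le\Lambda(1+m/\sqrt n)$ w.o.p.*

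*Proof of Lemma 2.2.* W.o.p. all sample spacings are at most $\Lambda$. Then $H_i$ is within $o(1)$ of the value for the circle itself, so all central angles of the optimal polygon are $o(1)$.

We have $|\varphi_i''(t)|=\frac14\kappa_it(1+O(t^2))$. For $t=2\pi(L+u)/n$, the second derivative in $u$ therefore has absolute value
$$\frac{\kappa_i\pi^3}{mn^2}\Big(2+\frac{2u}L\Big)(1+O(t^2)).\tag{2.2}$$
After removing the first factor, the second order Taylor remainder at any $|\bar u|\le L/2$ is at least $c(u-\bar u)^2$. It is at most $C(u-\bar u)^2$ when $|u-\bar u|\le\Lambda$. So the proof of Lemma 2.1 applies to each kernel.

All five minimizers thus have steps at most $\Lambda$. On such polygons, (2.2) shows that the normalized deviation equals the cost times $1+O(m^{-2})$. This proves the first assertions.

Couple the sample and the Poisson process so that the smaller set is a uniformly chosen subset of the larger. W.o.p. their sizes differ by at most $\Lambda\sqrt n$, and at most $\Lambda(1+m/\sqrt n)$ vertices of the optimal chain in the larger set are deleted. Replacing each by a nearest remaining point costs at most $\Lambda$. $\square$

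The errors in Lemma 2.2 are at most $n^{-c}\sigma$. It therefore suffices to study $\mathcal E^*$. In particular, Theorem 1(b) is equivalent to
$$\sigma^2/\Lambda\le\operatorname{Var}\mathcal E^*\le\Lambda\sigma^2.\tag{2.3}$$

## 3. Paths through independent Poisson processes

Let $\Pi_s$, $s\in\mathbb Z$, be independent unit Poisson processes on $\mathbb R$, called *lines*. Define
$$T(i,x;j,y)=\min\Big\{\sum_{s=i+1}^jV(\gamma_s-\gamma_{s-1}):\ \gamma_i=x,\ \gamma_j=y,\ \gamma_s\in\Pi_s\ \ (i<s<j)\Big\},$$
and put $T_k=T(0,0;k,0)$. For fixed ends the minimizer, called the *geodesic*, is almost surely unique.

By convexity, replacing two paths by their pointwise minimum and maximum does not increase their total cost. Hence geodesics with ordered ends are ordered. The law of the model is invariant under translations and under $(s,x)\mapsto(-s,-x)$.

In this section $\lambda$ is the least positive integer such that, for all $|s|\le n^3$, each interval of length $\lambda$ in $[-n^5\lambda,n^5\lambda]$ meets $\Pi_s$. It is a decreasing functional, and $\mathbf P\{\lambda>t\}\le n^Ce^{-t/2}$. Lemma 2.1 holds for the paths considered below, with the same proof and without the restriction involving $L$.

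### 3.1. Upper bound for the fluctuations

**Theorem 4.** *There are an absolute constant $\mu_0>0$ and a number $\mu=\mu_0+O(\Lambda/L)$ such that w.o.p., for all $0\le i\le n^2$, $1\le k\le L^2$ and $|x|\le n^3$,*
$$T(i,x;i+k,x+z)\ge\mu k+\frac{z^2}{4k}-\Lambda k^{1/3}\qquad(z\in\mathbb R),\tag{3.1}$$
$$T(i,x;i+k,x+z)\le\mu k+\frac{2z^2}{k}+\Lambda k^{1/3}\qquad(|z|\le k).\tag{3.2}$$

Applying (3.1) to the two parts of a geodesic with $|z|\le k$ gives
$$\max_s|\gamma_s-x|\le3|z|+\Lambda k^{2/3}.\tag{3.3}$$

The proof rests on an identity for a single line. Call a function *admissible* if it is the minimum of a family of nonnegative $C^2$ functions, its *branches*, with second derivatives in $[2,6]$, of which only finitely many go below any given level.

Let $f,g$ be admissible, with $D=f-g$ monotone. Let $T_f,T_g$ be their minima over a unit Poisson process, and let $X$ be the point where $T_g$ is attained. Put
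$$G(t,t')=\mathbf P\{T_f>t,\ T_g>t'\}=\exp\big(-|\{f\le t\}\cup\{g\le t'\}|\big).$$

**Lemma 3.1.** *If $\Phi$ is $C^1$, and $\Phi$ and $\partial_1\Phi$ grow at most polynomially on $[0,\infty)^2$, then*
$$\mathbf E\,g'(X)\Phi(T_f,T_g)=\int D'(x)\int_0^\infty(G\,\partial_1\Phi)\big(f(x)+u,\ g(x)+u\big)\,du\,dx.\tag{3.4}$$

*Proof of Lemma 3.1.* All integrals converge, since $T_f$ and $T_g$ have all moments and $g'^2\le12g$.

Fix $t$ and a continuous $\chi$ of polynomial growth, and put $\Psi(y)=\chi(y)G(t,y)$. Since $g\to\infty$ at both ends, $\int\Psi(g)g'\,dx=0$. By Mecke's formula,
$$\mathbf E\,g'(X)\chi(T_g)\mathbf 1\{T_f>t\}=\int_{f>t}\Psi(g)g'\,dx=-\int_{f\le t}\Psi(g)g'\,dx .$$
The set $\{f\le t\}$ is a finite union of compact intervals. At their ends the functions $g$ and $t-D$ agree. The last expression therefore equals
$$\int_{f\le t}\Psi(t-D(x))D'(x)\,dx.$$

Taking $t<0$ gives $\mathbf E\,g'(X)\chi(T_g)=0$. Now write
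$$\Phi(T_f,T_g)=\Phi(0,T_g)+\int_0^\infty\partial_1\Phi(t,T_g)\mathbf 1\{T_f>t\}\,dt$$
and substitute $t=f(x)+u$. $\square$

Fix $k\le L^2$. Write $T^b=T(0,b;k,0)$, with geodesic $\gamma^b$. For $0<s<k$ set
$$f_s(x)=T(0,a;s,x)+T(s,x;k,0),\qquad g_s(x)=T(0,b;s,x)+T(s,x;k,0).$$
These functions are admissible, with branches indexed by the vertices at times $s\pm1$. They are independent of $\Pi_s$, and their minima over $\Pi_s$ are $T^a$ and $T^b$. By the ordering of geodesics, $D_s=f_s-g_s$ is nondecreasing when $a<b$. Let $G_s$ be the corresponding function $G$.

Let $u_s$ be the steps of $\gamma^b$. Then $g_s'(\gamma^b_s)=V'(u_s)-V'(u_{s+1})$, and summation by parts gives
$$\partial_bT^b=-V'(u_1)=\frac{2b}k+\rho-\sum_{s=1}^{k-1}\Big(1-\frac sk\Big)g_s'(\gamma_s^b),\qquad|\rho|\le\frac{2T^b}{kL}.\tag{3.5}$$

The essential point is that the right sides of (3.4) have a small sum over $s$. For every $\chi\ge0$,
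$$\sum_s\mathbf E\int|D_s'|\,\chi(f_s,g_s)\int_0^\infty G_s(f_s+u,g_s+u)\,du\,dx\le\mathbf E\,\zeta\,\chi(T^a,T^b),\tag{3.6}$$
where $\zeta=C\lambda^2(\lambda\log n+|b-a|/k)$.

To prove this, note that the inner integral is the conditional mean of $\min(T^a-f_s(x),T^b-g_s(x))_+$. Mecke's formula turns the left side into the mean of a sum over the common vertices $x$ of $\gamma^a$ and $\gamma^b$. The term for $x\in\Pi_s$ is
$$\big|V'(x-\gamma^a_{s-1})-V'(x-\gamma^b_{s-1})\big|\,\chi(T^a,T^b)\,r(x),$$
where $r(x)$ is the smaller of the increases of $T^a$ and $T^b$ caused by deleting $x$.

Geodesics to the same end coincide after they meet. So *only the first common vertex contributes*. A repair gives $r(x)\le12\lambda^2$, and Lemma 2.1 bounds the first factor. This proves (3.6).

**Lemma 3.2.** *Let $k\le L^2$, and let $\Lambda_0$ be any power of $\log n$. W.o.p., for all $|a|,|b|\le\Lambda_0k$,*
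$$\big|T^b-T^a-(b^2-a^2)/k\big|\le\Lambda\big(1+|b-a|^{1/2}\big).$$

*Proof of Lemma 3.2.* For $b>a$ put $Y=T^b-T^a-(b^2-a^2)/k$, and let $p$ be an even integer of order $\log^An$. Apply (3.4)–(3.6) with $\Phi(T^a,T^b)=Y^{p-1}$. This function depends only on the difference of its arguments, so
$$\partial_b\mathbf EY^p\le p^2\,\mathbf E\,\zeta Y^{p-2}+p\,\mathbf E|\rho||Y|^{p-1}.$$

We have $\|\zeta\|_p\le\Lambda$ and $\|\rho\|_p\le\Lambda/L$. By Hölder's inequality, $y=\|Y\|_p$ satisfies $(y^2)'\le\Lambda(1+y/L)$. Since $b-a\le\Lambda L^2$, this gives $y\le\Lambda(b-a)^{1/2}$.

Markov's inequality and a union bound prove the claim for integers $a,b$. By Lemma 2.1, $T^b$ is w.o.p. $\Lambda$-Lipschitz in $b$ on this range, which gives the rest. $\square$

*Proof of Theorem 4.* Let $X$ be the position at time $s$ of the geodesic for $T_k$. Put $S=T(0,0;s,0)+T(s,0;k,0)$. Lemmas 2.1 and 3.2, and a repair at $(s,0)$, give w.o.p.
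$$S+X^2/k-\Lambda(1+|X|^{1/2})\le T_k\le S+\Lambda .$$
Hence $|X|\le\Lambda k^{2/3}$ and $|T_k-S|\le\Lambda k^{1/3}$.

The means $a_k=\mathbf ET_k$ thus satisfy $|a_{i+j}-a_i-a_j|\le\Lambda(i+j)^{1/3}$. Let $K$ be the largest power of two not exceeding $L^2$, and put $\mu=a_K/K$. Summing a geometric series gives $|a_k-\mu k|\le\Lambda k^{1/3}$ when $k$ is a power of two. Binary expansion extends this to all $k\le L^2$.

Choose $r=\Lambda k^{2/3}$ so that the geodesic stays w.o.p. in $|x|<r/2$. Then $T_k$ and $T(0,r;k,r)$ coincide w.o.p. with independent identically distributed variables, namely the minima over two disjoint strips. Moving one end at a time in Lemma 3.2 shows that they differ by at most $\Lambda k^{1/3}$. So $T_k$ is w.o.p. within $\Lambda k^{1/3}$ of its median, and hence of $\mu k$.

For $|z|\le\Lambda k$, the bounds (3.1) and (3.2) now follow from Lemma 3.2, Young's inequality and a union bound over integer ends. For larger $z$, use $T\ge z^2/(2k)$ and $\mu\le C$.

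The argument also applies to the cost $u^2$ in place of $V$. Taking $n=k$ and $L=\sqrt n$, we see that for this cost $a_k/k$ converges along powers of two, at rate $k^{-2/3}\log^Ck$. Call the limit $\mu_0$. By Lemma 2.1, the change of cost alters $a_K$ by at most $\Lambda K/L$.

Finally, for either cost, Jensen's inequality and summation over all paths give
$$e^{-\beta a_k}\le\mathbf Ee^{-\beta T_k}\le(2\pi/\beta)^{(k-1)/2}.\tag{3.7}$$
Hence $\mu_0>0$. $\square$

### 3.2. Lower bound for the fluctuations

**Theorem 5.** *There is $\Lambda_1$ such that, for every $k_*\in[n^{\varepsilon/2},\ell]$, some integer $k\in[k_*/\Lambda_1,k_*]$ satisfies*
$$\mathbf P\{T_k\le\mu k-k_*^{1/3}/\Lambda_1\}\ge1/\Lambda_1 .$$

We apply Lemma 3.1 to exponential functions. Put
$$Z_k(\beta,x)=\mathbf Ee^{-\beta T(0,0;k,x)},\qquad Z_k(\beta)=Z_k(\beta,0),\qquad \Gamma_k(\beta)=\log\frac{Z_k(2\beta)}{Z_k(\beta)^2}.$$
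Then $0\le\Gamma_k(\beta)\le C\beta k$.

For $\beta\ge1$, requiring a point in $[0,\beta^{-1/2}]$ on every line gives $Z_k(2\beta)\ge c(c/\beta)^{(k-1)/2}$. Together with (3.7), this shows that $\Gamma_k(\beta_0)\ge k/2$ for $k\geq 2$ and some absolute constant $\beta_0\ge1$.

For $k\le L^2$ and $n^{-3}\le\beta\le2\beta_0$ we have
$$cZ_k(\beta)e^{-2\beta x^2/k}\le Z_k(\beta,x)\le CZ_k(\beta)e^{-\beta x^2/(4k)}.\tag{3.8}$$
Indeed, shifting $\Pi_s$ by $vs$, where $v=x/k$, preserves the law. Moreover $V(v+u)-V(v)-V'(v)u$ lies between $(1-\eta)V(u)$ and $(1+\eta)V(u)$, where $\eta=2|v|/L$. By Jensen's inequality, $Z_k(\beta,x)e^{\beta kV(v)}$ lies between $Z_k(\beta)^{1+\eta}$ and $Z_k(\beta)^{1-\eta}$. It remains to note that
$$Z_k(\beta)^{-\eta}\le e^{C\beta|x|/L}\le Ce^{\beta x^2/(4k)}.$$

Routing through a point of $\Pi_i\cap[0,1]$, or summing over all points of $\Pi_i$, we deduce that for $i+j\le L^2$
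$$cZ_i(\beta)Z_j(\beta)\le Z_{i+j}(\beta)\le n^CZ_i(\beta)Z_j(\beta).\tag{3.9}$$

**Lemma 3.3.** *Let $n^{\varepsilon/4}\le j\le L^{7/4}$.*

*(a) $\Gamma_j(\beta)\le\Lambda(1+j\beta^3)$ for $n^{-3}\le\beta\le\beta_0$.*

*(b) $\Gamma_j(\beta)=\log^2n$ for some $\beta\in[n^{-3},\Lambda j^{-1/3}]$.*

For the proof take $k=32j$, $a=0$, $0\le b\le Ck$ and $\Phi(t,t')=e^{-\beta(t+t')}$. Put $M(b)=\mathbf E\Phi(T^0,T^b)$. Let $\widetilde{\mathbf P}$ be the probability measure with density $\Phi(T^0,T^b)/M(b)$, and let $\tau$ be the first time at which $\gamma^0$ and $\gamma^b$ meet. Set
$$J_s=\int D_s'(x)\int_0^\infty(G_s\Phi)(f_s(x)+u,g_s(x)+u)\,du\,dx .$$
We need a converse to (3.6).

**Lemma 3.4.** *If $\beta\le\beta_0$, $b\ge1$ and $\widetilde{\mathbf P}\{\tau\le2j\}\ge3/4$, then $\sum_{s\le2j}\mathbf EJ_s\ge M(b)/\Lambda$.*

*Proof of Lemma 3.4. Step 1: few branches are nearly optimal.* Put $h=\lceil\log^2n\rceil$. The following three properties hold with $\widetilde{\mathbf P}$-probability $1-o(1)$.

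1. $\lambda\le h$.
2. For all $s$ and $t$, we have $|\{f_s\le t\}|\le2\#(\Pi_s\cap\{f_s\le t\})+h$, and likewise for $g_s$.
3. Consider the points on lines $0<s<k$, with $|x|\le n^4$, that lie on neither geodesic. No unit interval of a line contains $h$ of them. No $h$ of them on consecutive lines have all second differences at most $1/4$ in absolute value.

The failures of properties 1 and 2 are decreasing events of probability at most $e^{-ch}$; for property 2 we argue conditionally on the lines other than $\Pi_s$. The density of $\widetilde{\mathbf P}$ is increasing, so Harris's inequality applies.

For property 3, note that deleting points off the geodesics does not change the density. By Mecke's formula, the $\widetilde{\mathbf P}$-mean number of bad tuples is at most their Lebesgue volume. This volume is at most $n^C(1/h!+2^{-h})$.

Put $c_0=1/200$ and let $s\le2j$. A point $x\in\Pi_s$ with $f_s(x)\le T^0+2c_0$ lies on a nearly optimal path, whose steps are at most $\Lambda$ by Lemma 2.1. By property 3, during the next $h$ steps this path either meets one of the geodesics or has a second difference exceeding $1/4$ at some time $s'$.

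In the second case, move the vertex at time $s'$ to any position within $1/24$ of the midpoint of its neighbours. This saves at least $1/96>2c_0$. So $\{f_{s'}<T^0\}$ contains an interval of length $1/12$ within distance $\Lambda$ of $x$. By property 2, that set has measure at most $h$.

All such points $x$ therefore lie in at most $\Lambda$ unit intervals, and there are at most $\Lambda$ of them. Property 2 now gives $|\{f_s\le T^0+2c_0\}|\le\Lambda$.

Each branch with minimum at most $T^0+c_0$ contributes to this set an interval of fixed length around its minimizer. By a repair and Lemma 2.1, the two vertices indexing the branch are within $\Lambda$ of that minimizer. Hence there are at most $\Lambda$ such branches. The same argument applies to $g_s$.

We conclude that, for some fixed power $N$ of $\log n$, the following event $\mathcal G$ has $\widetilde{\mathbf P}$-probability $1-o(1)$:

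- for all $s\le2j$, at most $N$ branches of $f_s$ reach the level $T^0+c_0$, and at most $N$ branches of $g_s$ reach the level $T^b+c_0$;
- all steps of both geodesics are at most $N$.

*Step 2: the first close approach.* Put $\eta=c/N^2$ and $\varrho=c\eta/N$. Let $s$ be the first time at which $\gamma_s^b-\gamma_s^0\le\varrho$. With $\widetilde{\mathbf P}$-probability at least $1/2$, the event $\mathcal G$ holds and $1\le s\le2j$.

In that case $(x,x')=(\gamma_s^0,\gamma_s^b)$ belongs to the set $\mathcal A_s$ of pairs with the following properties:

- $0\le x'-x\le\varrho$, and $f_s\le f_s(x)+\eta$ on $[x,x']$;
- the number $d=f_s(x)-g_s(x')$ lies in $[D_s(x),D_s(x')]$;
- at most $N$ branches of $f_s$ reach $f_s(x)+c_0$, and at most $N$ branches of $g_s$ reach $g_s(x')+c_0$;
- $|f_s'(x)|\le 6N$ and $|g_s'(x')|\le6N$;
- if $x=x'$, then $D_s'(x)\ge\varrho$.

The set $\mathcal A_s$ does not depend on $\Pi_s$. Fix $s$, condition on the other lines, and drop the index $s$. Put $W=G\Phi$. Let $\nu$ be planar Lebesgue measure plus the measure $dx$ on the diagonal. By Mecke's formula, the conditional mean of $\Phi\,\mathbf 1\{(\gamma_s^0,\gamma_s^b)\in\mathcal A\}$ is at most
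$$\int_{\mathcal A}W(f(x),g(x'))\,d\nu .\tag{3.10}$$

For almost every $d$ in the range of $D$ there is a unique $x_d$ with $D(x_d)=d$. Thus
$$J=\int I(d)\,dd,\qquad I(d)=\int_{f(x_d)}^\infty W(t,t-d)\,dt.$$
On $\mathcal A$ we have $x_d\in[x,x']$, so $f(x_d)\le f(x)+\eta$. Raising the levels $f(x)$ and $g(x')$ by $2\eta$ enlarges the sublevel sets by at most $CN\sqrt\eta\le1$. Since $W$ is decreasing,
$$I(d)\ge c\eta\,W(f(x),g(x')).\tag{3.11}$$

We next bound the density of the image of $\nu|_{\mathcal A}$ under $(x,x')\mapsto d$. The diagonal contributes at most $1/\varrho$.

Off the diagonal, at most $N^2$ pairs of branches are involved. Fix one pair, and consider the region where the larger of the two absolute slopes lies in $[r,2r]$. Divide it according to which slope is larger. The variable with the smaller slope ranges over an interval of length at most $2r$, and the other variable gives density at most $2/r$. So this region contributes at most $8$.

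Summing over dyadic $r\in[n^{-3},6N]$ bounds the density by $\Lambda$. By (3.11), these parts of (3.10) are at most $\Lambda J$.

The remaining pairs have measure at most $CN^2n^{-6}$. For them $W(f(x),g(x'))$ is at most $C$ times the conditional mean of $\Phi$, because each of the sets $\{f\le f(x)+1\}$ and $\{g\le g(x')+1\}$ contains a unit interval.

Taking expectations and summing over $s$ gives $M(b)/2\le\Lambda\sum_{s\le2j}\mathbf EJ_s+o(M(b))$. $\square$

*Proof of Lemma 3.3.* Write $\Gamma=\Gamma_j(\beta)$. By Harris's inequality, $\widetilde{\mathbf E}T^b\le Ck$ and $\widetilde{\mathbf E}\zeta\le\Lambda$. So (3.4)–(3.6) give
$$(\log M)'(b)=-\frac{2\beta b}k+O\Big(\frac\beta L\Big)-\beta^2S(b),\qquad 0\le S(b):=\sum_s\Big(1-\frac sk\Big)\frac{\mathbf EJ_s}{M(b)}\le\Lambda.\tag{3.12}$$

We compare this with three direct estimates:
$$M(b)\ge n^{-C}M(0)\,e^{-\Gamma-C\beta b^2/j},\tag{3.13}$$
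$$\mathbf E[\Phi;\tau\le2j]\le n^CM(0)\,e^{-2\beta b^2/k},\tag{3.14}$$
$$\mathbf E[\Phi;\tau>2j]\le n^CM(0)\,e^{-2\Gamma}.\tag{3.15}$$
Each uses (3.8), (3.9) and $M(0)=Z_k(2\beta)$.

For (3.13), route both paths through a point of $\Pi_j\cap[0,1]$ and apply Harris's inequality to their initial parts.

For (3.14), sum over the common vertex $x$ at time $2j$. By the Cauchy–Schwarz inequality, the initial parts contribute at most
$$CZ_{2j}(2\beta)\exp\{-\beta(x^2+(x-b)^2)/(8j)\}\le CZ_{2j}(2\beta)e^{-2\beta b^2/k}.$$

For (3.15), sum over the two distinct vertices $x,x'$ at time $2j$. The final parts contribute at most $CZ_{30j}(2\beta)$. The initial parts are disjoint geodesics, and we claim that they contribute at most $Z_{2j}(\beta,x)Z_{2j}(\beta,x'-b)$.

To see this, apply Mecke's formula to the vertices of the first path. The event that this path is a geodesic is decreasing in the remaining points. The weight of the best second path through the remaining points is increasing. Harris's inequality gives the product, and (3.15) follows.

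(a) Choose $b$ with $\beta b^2/k=\Gamma$; then $b\le Ck$. Integrate (3.12) and compare with (3.14) and (3.15). This gives
$$\Gamma\le C\log n+C\beta b/L+\Lambda\beta^2b\le C\log n+C\sqrt\Gamma+\Lambda\sqrt{k\beta^3\Gamma},$$
which proves (a).

(b) By continuity there is $\beta\le\beta_0$ with $\Gamma=\log^2n$, and necessarily $\beta\ge1/j$. Put $r=\sqrt{j/\beta}$.

For $1\le b\le r$, (3.13) and (3.15) give $\widetilde{\mathbf P}\{\tau>2j\}\le n^Ce^{-\Gamma}=o(1)$. So $S(b)\ge1/\Lambda$ by Lemma 3.4. Integrating (3.12) up to $r$ and using (3.13), we obtain $\beta^2r\le\Lambda$. This says that $j\beta^3\le\Lambda$. $\square$

*Proof of Theorem 5.* All numbers of steps in this proof are powers of two. Put
$$z_k(\beta)=\log Z_k(\beta)+\beta\mu k,\qquad\psi(\beta)=z_K(\beta)/K.$$
The function $\psi$ is convex and nonnegative, with $\psi(0)=0$, so it is nondecreasing. Iterating (3.9) gives
$$k\psi(\beta)-C\log n\le z_k(\beta)\le k\psi(\beta)+C.\tag{3.16}$$

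We first show that
$$\beta^3/\Lambda\le\psi(\beta)\le\Lambda\beta^3\qquad(n^{\varepsilon/3}\le\beta^{-3}\le L^{5/3}).\tag{3.17}$$
For the lower bound, choose $j\le\Lambda\beta^{-3}$ so that Lemma 3.3(b) provides some $\beta'\le\beta/2$. Then $j\psi(\beta)\ge\log^2n+2z_j(\beta')-C\ge1$.

For the upper bound, take $j$ of order $\beta^{-3}$. Lemma 3.3(a) and the Paley–Zygmund inequality give $\mathbf P\{e^{-\beta T_j}\ge Z_j(\beta)/2\}\ge e^{-\Lambda}$. Use (3.1) with $A$ so large that its failure probability is smaller than this. It follows that $z_j(\beta)\le\Lambda$, and (3.16) completes the proof of (3.17).

Start from $\beta_1=\Lambda k_*^{-1/3}$, with a large exponent. By (3.17), some $\beta=2^i\beta_1$ with $0\le i\le C\log\log n$ satisfies $\psi(2\beta)\le16\psi(\beta)$. Fix this $\beta$.

Next we improve the error in (3.16). Let $1\le k\psi(\beta)\le\log^2n$, so that $k\beta^3$ lies between $1/\Lambda$ and $\Lambda$. By (3.3) and Lemma 3.2, there is a deterministic grid of at most $\Lambda$ points such that, w.o.p., one of its points $x$ satisfies
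$$T(0,0;k,x)+T(k,x;2k,0)\le T_{2k}+1/\beta.$$
Since $\Gamma_{2k}(\beta)\le\Lambda$, the Cauchy–Schwarz inequality shows that, for large $A$, the exceptional event contributes at most half of $Z_{2k}(\beta)$. By (3.8),
$$z_{2k}(\beta)\le2z_k(\beta)+C\log\log n.$$
Iterate this until $k$ has been multiplied by about $\log n$, and then use (3.16). We obtain
$$z_k(\beta)\ge k\psi(\beta)-C_1\log\log n\qquad(1\le k\psi(\beta)\le\log n).$$

Choose $k$ with $k\psi(\beta)$ between $(C_1+1)\log\log n$ and twice that number. Then $z_k(\beta)\ge2$, while $z_k(2\beta)\le16k\psi(\beta)+C\le C\log\log n$. The Paley–Zygmund inequality gives
$$\mathbf P\{T_k\le\mu k-1/\beta\}\ge1/\Lambda.$$
By (3.17) and the choice of $\beta_1$, we have $k_*/\Lambda\le k\le k_*$ and $1/\beta\ge k_*^{1/3}/\Lambda$. $\square$

## 4. Polygons below the threshold

### 4.1. Chains in a single Poisson process

Now let $\Pi$ be one unit Poisson process. The *excess* of a chain with $k$ steps is its cost minus $\mu k$. Let $R_k(x,y)$ be the least excess of a $k$-step chain from $x$ to $y$.

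**Lemma 4.1.** *W.o.p., for all $k$ and all $x\le y$ in $[-2n^2,2n^2]$, with $z=y-x-kL$,*
$$R_k(x,y)\ge\frac{z^2}{8k}-\Lambda\Big(k^{1/3}+\frac kL\Big),$$
*and, if $|z|\le k$,*
$$R_k(x,y)\le\frac{3z^2}k+\Lambda\Big(k^{1/3}+\frac kL\Big).$$
*The same holds for the Poisson process on $\mathbb R/n\mathbb Z$ when $y-x\le n$.*

*Proof of Lemma 4.1.* For an integer $a$, the sets $(\Pi-a-sL)\cap(-L/2,L/2)$ are independent. Complete them to independent lines, and apply Theorem 4 for every $a$. On the circle, at most $m$ consecutive sets are used at a time, and these are disjoint modulo $n$.

For the lower bound, cut a chain into pieces. End each piece when it has $\lfloor\ell\rfloor$ steps, or when the absolute value of its drift first exceeds $L/10$. Each piece is a path of the model of Section 3.

Let a piece other than the last have $j$ steps and drift $z'$. Either $j=\lfloor\ell\rfloor$ or $|z'|>L/10$. In both cases Young's inequality gives $\Lambda j^{1/3}\le z'^2/(8j)+\Lambda'j/L$, for another power $\Lambda'$. Sum (3.1) over the pieces and use $\sum z'^2/j\ge z^2/k$.

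For the upper bound, cut the arithmetic progression from $x$ to $y$ into $q=\lceil\Lambda k/\ell+40|z|/L\rceil$ nearly equal pieces. By (3.3), the geodesic of each piece stays in its strip, so it is a chain. After repairs, (3.2) bounds the total excess by $2z^2/k+\Lambda q^{2/3}k^{1/3}$. Young's inequality finishes the proof. $\square$

It follows that w.o.p.
$$|\mathcal E^*-\mu m|\le\Lambda(m^{1/3}+m/L).\tag{4.1}$$
Together with Lemma 2.2 and $\mu=\mu_0+O(\Lambda/L)$, this proves Theorem 1(a).

Suppose that $m\le\Lambda\ell$. Apply Lemma 4.1 to a subchain and its complement. We find that w.o.p., in every closed $m$-step chain of cost at most $\mu m+\Lambda m^{1/3}$,
$$\text{every subchain has drift at most }\Lambda m^{2/3}\text{ in absolute value.}\tag{4.2}$$

**Lemma 4.2.** *There is $\Lambda_2$ with the following property. Let $n^{\varepsilon/2}\le k_*\le\ell/\Lambda_2$, and put*
$$\delta=k_*^{1/3}/\Lambda_2,\qquad w=k_*^{2/3}/\Lambda_2.$$
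*There are an integer $q\in[k_*/\Lambda_2,2k_*]$ and an event $\mathcal O$ of probability at least $1/\Lambda_2$, determined by $\Pi\cap[4L,(q-4)L]$, such that $\mathcal O$ and the bounds of Lemma 4.1 imply*
$$R_q(x,qL+y)\le-\delta\qquad(|x|,|y|\le w).$$

*Proof of Lemma 4.2.* Take $k$ from Theorem 5. Put $k'=\lfloor k_*/\Lambda\rfloor$, with a large exponent, and $q=k+2k'$. Let
$$\mathcal O=\{R_k(k'L,(k'+k)L)\le-k_*^{1/3}/\Lambda_1\}.$$
For large $\Lambda_2$, (3.3) shows that the geodesic in Theorem 5 is w.o.p. a chain. Hence $\mathbf P(\mathcal O)\ge1/(2\Lambda_1)$.

Attach a chain of $k'$ steps at each end. If $w\le k'^{2/3}$, Lemma 4.1 bounds the added excess by $\Lambda k'^{1/3}\le k_*^{1/3}/(2\Lambda_1)$. Take $\Lambda_2$ large enough. $\square$

We shall also use dilations. Multiplying a chain by $L/(L+v)$ turns a step $u$ into $\tilde u=(u-v)L/(L+v)$. For $|u|,|v|\le\Lambda$,
$$V(\tilde u)=V(u)-2uv+v^2+O(\Lambda|v|/L).\tag{4.3}$$

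### 4.2. Variance and failure of normality

**Lemma 4.3.** *For each fixed $B$, (2.3) holds when $m\le\ell\log^Bn$, with exponents depending on $B$.*

*Proof of Lemma 4.3.* The upper bound follows from (4.1).

For the lower bound, let $t$ be a median of $\mathcal E^*-\mu m$. Apply Lemma 4.2 with $k_*=m/\Lambda$, where the exponent is large, and put $m'=m-q$.

Suppose that $\mathcal E^*-\mu m\le t$. Take $\lfloor m/q\rfloor$ consecutive $q$-step segments of the optimal chain, beginning at its first vertex. By Lemma 4.1 their total excess is at least $-\Lambda m^{1/3}$. So one of them has excess at least $-\Lambda qm^{-2/3}\ge-\delta/4$.

Delete that segment. The remaining chain has $m'$ steps, all at most $\Lambda$, and excess at most $t+\delta/4$. By (4.2), its initial point lies in one of $\Lambda$ deterministic intervals of length $L$. Its drift $z$ lies in one of $\Lambda$ deterministic intervals $[d,d+w/2]$, with $|d|\le\Lambda m^{2/3}$.

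By rotation invariance, there is a deterministic $d$ for which such a chain, starting in $[0,L]$, exists with probability at least $1/\Lambda$.

Dilate with $v=d/m'$. The new drift lies in $[0,w]$. By (4.3), the cost changes by
$$\frac{(z-d)^2-z^2}{m'}+O(\Lambda)\le\frac{w^2}{m'}+\Lambda\le\frac\delta4 .$$
The law of the process changes by at most $C|v|\sqrt n/L\le\Lambda n^{-1/10}$ in total variation.

Hence, with probability at least $1/\Lambda$, the original process has an $m'$-step chain that starts at some $x\in[0,2L]$, has drift in $[0,w]$, and has excess at most $t+\delta/2$. Choose such a chain as a function of $\Pi\cap[0,(m'+3)L]$.

The event $\mathcal O$ translated by $x+m'L$ depends only on the rest of the circle. When it occurs, Lemma 4.2 closes the chain with total excess at most $t-\delta/3$. Thus
$$\mathbf P\{\mathcal E^*-\mu m\le t-\delta/3\}\ge1/\Lambda .$$
Since $t$ is a median, $\operatorname{Var}\mathcal E^*\ge\delta^2/\Lambda\ge m^{2/3}/\Lambda$. $\square$

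*Proof of Theorem 3.* Here $m^{2/3}/L$ is smaller than any prescribed negative power of $\log n$, provided $C$ is large.

The Poisson process has exactly $n$ points with probability at least $c/\sqrt n$. So (4.1) and (4.2) also hold w.o.p. for the original sample. Lemma 2.2 now gives (a).

For (b), define
$$\mathcal M=\min\sum_{s=1}^m(y_s-y_{s-1})^2,$$
where $y_0=y_m$ and $y_1,\dots,y_m$ are chosen from $m$ independent unit Poisson processes on $[0,L)$.

By (4.2) and rotation invariance, with probability $1-o(1)$ the optimal chain has exactly one vertex in each arc $[sL,(s+1)L)$. The minimizers for both $\mathcal E^*$ and $\mathcal M$ have steps at most $\Lambda$, by the proof of Lemma 2.1. Therefore $\mathcal E^*=\mathcal M+O(\Lambda m/L)$ with probability $1-o(1)$.

For the pair $(2n,m)$ the mean gap is $2L$. With probability $1-o(1)$, the optimal chain uses either all the even arcs or all the odd arcs of length $L$. Its cost is then $\min(\mathcal M',\mathcal M'')+O(\Lambda m/L)$, where $\mathcal M',\mathcal M''$ are independent copies of $\mathcal M$. By Lemmas 2.2 and 4.3, all errors are of smaller order than the standard deviation. This gives the coupling.

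If the standardized $\xi_{n,m}$ has a normal limit, then $\xi_{2n,m}$, with the same normalization, converges to the minimum of two independent normal variables. That law is not normal. The convergence of types theorem completes the proof. $\square$

## 5. Polygons above the threshold

### 5.1. Chains with a free number of vertices

In this section $m/\ell$ exceeds a sufficiently large power of $\log n$. Put $\theta=L^{-1/2}$ and $N_0=\ell L$. Note that $\ell\theta^2=\sqrt L$ and $\sigma^2=Lm/\ell$.

The *$v$-excess* of a chain is its excess minus $2v$ times its drift. For $y-x\ge N_0$, let $F_v(x,y)$ be the least $v$-excess of a chain from $x$ to $y$ with any number of steps. For shorter intervals put $F_v(x,y)=0$. Let $F_v^\circ$ be the corresponding minimum over closed chains in $\Pi\cap[0,n)$, extended periodically.

**Lemma 5.1.** *W.o.p., uniformly in $|v|\le\theta$ and in the ends within $[-2n^2,2n^2]$, the following hold.*

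*(a) The minimizing chains have $|z|/k\le\Lambda\theta$ and steps at most $\Lambda$. Also $|F_v(x,y)|\le\Lambda(y-x)/L^2$.*

*(b) For $x\le y\le y'$,*
$$|F_v(x,y)+F_v(y,y')-F_v(x,y')|\le\Lambda\sqrt L,\qquad|F_v^\circ-F_v(0,n)|\le\Lambda\sqrt L .$$

*(c) There is a deterministic continuous function $\omega$ such that, for real $k\in[\ell,n^2/L]$,*
$$\mathbf EF_v(0,kL)=k\omega(v)+O(\Lambda\sqrt L),\qquad F_v(x,x+kL)=k\omega(v)+O\big(\Lambda k\theta^2\sqrt{\ell/k}\big).$$

*(d) For every fixed $p$, $\ \omega(v)=\omega(0)-v^2+O(\theta^2\log^{-p}n)$.*

*Proof of Lemma 5.1.* (a) Taking $k=\lfloor(y-x)/L\rfloor$ in Lemma 4.1 gives the upper bound for $F_v$. The lower bound in that lemma then forces a minimizing chain to have $k$ within a factor $2$ of $(y-x)/L$, and $z^2/k\le\Lambda k/L$. Lemma 2.1 bounds the steps.

(b) By Lemma 4.1, every chain of length between $N_0/4$ and $4N_0$ has $v$-excess at least $-\Lambda\sqrt L$. Any two points at such a distance are joined by a chain of $v$-excess at most $\Lambda\sqrt L$.

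Minimizing chains have a vertex in every interval of length $2L$. So, at a price $\Lambda\sqrt L$, we may replace a stretch of length about $N_0$. In this way we can force a chain through a prescribed point, or move one of its ends by up to $N_0$. Concatenation costs only a repair. These operations give (b).

(c) Put $\omega(v)=L\,\mathbf EF_v(0,n^2)/n^2$ and $r(N)=\mathbf EF_v(0,N)-\omega(v)N/L$. By (b),
$$|r(N)|\le\tfrac12|r(2N)|+\Lambda\sqrt L\quad(N\le n^2/2),\qquad |r(N)|\le|r(n^2-N)|+\Lambda\sqrt L .$$
Taking suprema gives $|r|\le\Lambda\sqrt L$.

For the fluctuations we use a general observation. Let $Q(x,y)$ depend only on $\Pi\cap[x,y]$ and satisfy the first inequality of (b). Suppose that $|Q(x,y)|\le\Lambda\sqrt L$ w.o.p. whenever $y-x\le BN_0$, where $B\geq1$. Then w.o.p.
$$|Q(0,N)-\mathbf EQ(0,N)|\le\Lambda\sqrt{LN/(BN_0)}\qquad(N\ge BN_0).\tag{5.1}$$

Indeed, bisect $[0,N]$ until the pieces have length at most $BN_0$. The values on the final pieces are independent, and so are the additivity errors at each level. All are w.o.p. at most $\Lambda\sqrt L$. Apply Hoeffding's inequality to their truncations, level by level.

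Taking $Q=F_v$ and $B=1$ proves (c). Uniformity follows from a polynomial grid, using (a) and (b).

(d) Take $N=2N_0\log^pn$ and $\rho=L/(L+v)$. Let $\Lambda'$ denote powers of $\log n$ that may depend on $p$. On $[0,\rho N]$, the process $\rho\Pi$ can be coupled with a unit Poisson process, with failure probability at most $C|v|\sqrt N/L\le\Lambda'L^{-1/4}$.

By (a), the minimizing chains have $N/L+O(\Lambda')$ steps, and the minima are at most $\Lambda'\sqrt L$ in absolute value. So (4.3) gives
$$\mathbf EF_v(0,N)=\mathbf EF_0(0,\rho N)-v^2N/L+O(\Lambda'L^{1/4}).$$
Substituting (c), we obtain $\omega(v)-\omega(0)+v^2=O(\Lambda\theta^2\log^{-p}n)$. Here $\Lambda$ does not depend on $p$, and $p$ is arbitrary. $\square$

The next fact goes back to Dowker [17].

**Lemma 5.2.** *The quantity $R_k(x,y)$ is convex in $k$. So is the least excess of a closed chain with $k$ steps.*

*Proof of Lemma 5.2.* Merge the vertices of two closed chains with $k-1$ and $k+1$ steps, keeping multiplicities. Their edges join each vertex bijectively to a successor, with total length $2n$ per period.

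By convexity of $V$, undoing an inversion in this periodic matching does not increase the cost. It also preserves the total length. The order preserving matching of this length joins each vertex to the next but one, and it forms two closed $k$-step chains.

For fixed ends, identify $x$ with $y$. The two copies of this point are adjacent, so each new chain receives one. $\square$

We now show that the ends of a long chain have very little influence on each other.

**Lemma 5.3.** *For every $\Lambda_3$ there is $N_1\le\Lambda N_0$ such that w.o.p.*
$$F_v(x,y')+F_v(x',y)\le F_v(x,y)+F_v(x',y')+\sqrt L/\Lambda_3$$
*whenever $|v|\le\theta/2$, the four ends lie in $[0,n]$, and $\min(y,y')-\max(x,x')\ge N_1$.*

*Proof of Lemma 5.3.* Take minimizing chains for $F_v(x,y)$ and $F_v(x',y')$. Choose vertices $a<a'$ of the first chain in the common range, with $a'-a\ge N_1/2$. Let $k$ be its number of steps between them.

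Put $\eta=\theta/(2\Lambda_3)$. If $N_1/N_0$ is a large power of $\log n$, Lemma 5.1(c),(d) show that $F_\cdot(a,a')$ has a strictly negative second difference at $v-\eta$, $v-\eta/2$, $v$.

Hence $k$ steps are not optimal at $v-\eta$, and some $k'>k$ is optimal there. The $v$-excess of that chain is at most $F_v(a,a')+2\eta L(k'-k)$. By Lemma 5.2, there is a chain from $a$ to $a'$ with $k+1$ steps and $v$-excess at most $F_v(a,a')+2\eta L$.

At a price of at most $2\eta L=\sqrt L/\Lambda_3$, we may therefore assume that the number of edges of the first chain in $[a,a']$ differs from the number of vertices of the second chain in $(a,a')$. By the pigeonhole principle, an edge of one chain then lies inside an edge of the other.

Exchange the right ends of these two edges. By convexity the total cost does not increase. We obtain chains from $x$ to $y'$ and from $x'$ to $y$. $\square$

### 5.2. Variance and asymptotic normality

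**Lemma 5.4.** *There is $\Lambda_4$ such that $\operatorname{Var}F_v(0,n)\ge\sigma^2/\Lambda_4$ for all $|v|\le\theta/2$.*

*Proof of Lemma 5.4.* Write $F=F_v$. Apply Lemma 4.2 with $k_*=\ell/\Lambda$, where the exponent is large.

By Lemma 5.1(a), the average of $\mathbf EF(0,N-qL)-\mathbf EF(0,N)$ over a progression with difference $qL$ spanning $[n/4,n/2]$ is at most $\Lambda q/L\le\delta/4$. Fix $N\in[n/4,n/2]$ with
$$\mathbf EF(0,N-qL)\le\mathbf EF(0,N)+\delta/4.\tag{5.2}$$
Take $N_1$ from Lemma 5.3 so that the error there is at most $\delta/16$. The interval $[0,N]$ contains at least $m/(\ell\Lambda)$ disjoint windows $[a,a+4N_1+qL]$.

Fix a window, and start with a Poisson process on $[0,N-qL]$. Let $x$ be the first vertex after $a+2N_1$ of the minimizing chain for $F(a,a+4N_1)$. If there is no such vertex within distance $2L$, put $x=a+2N_1$.

Round $x$ up to a multiple of $w$ and cut the configuration there. Insert an independent Poisson configuration of length $qL$, conditioned on $\mathcal O$.

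There are at most $2L/w+2\le\Lambda$ possible cuts, and $\mathbf P(\mathcal O)\ge1/\Lambda_2$. So the new configuration on $[0,N]$ has a density $\phi\le\Lambda$ with respect to the Poisson law. This density depends only on the points in the window.

We check that $x$ is nearly optimal for the whole original interval. Let $x'$ be a vertex of the minimizing chain for $F(0,N-qL)$ in $[a+2N_1,a+2N_1+2L]$. Lemma 5.3 gives w.o.p.
$$F(0,x)+F(a,x')\le F(0,x')+F(a,x)+\delta/16,$$
$$F(x,N-qL)+F(x',a+4N_1)\le F(x',N-qL)+F(x,a+4N_1)+\delta/16 .$$
Add these and use the optimality of $x$ for $[a,a+4N_1]$. The result is
$$F(0,x)+F(x,N-qL)\le F(0,N-qL)+\delta/8 .$$

In the new configuration, follow the old chain to $x$. Join $x$ to $x+qL$ by Lemma 4.2, and continue along the translated old chain. Since $\phi\le\Lambda$, Lemma 4.1 still holds w.o.p. After a repair, the new value of $F(0,N)$ is at most the old value of $F(0,N-qL)$ minus $3\delta/4$. By (5.2),
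$$\mathbf E\,F(0,N)(\phi-1)\le-\delta/3 .$$

The variables $\phi-1$ for different windows are independent and centred, with variances at most $\Lambda$. Bessel's inequality gives
$$\operatorname{Var}F(0,N)\ge\frac m{\ell\Lambda}\,\delta^2\ge\frac{\sigma^2}\Lambda .$$

Finally, $F(0,n)$ differs w.o.p. by at most $\Lambda\sqrt L$ from the sum of the independent variables $F(0,N)$ and $F(N,n)$. This error is negligible when $m/\ell$ is a large power of $\log n$. $\square$

*Proof of Theorem 2.* Let $B$ be the integer part of a power of $\log n$, to be chosen below. Assume that $m/\ell$ is large in terms of $B$. No $\Lambda$ in this proof depends on $B$.

A closed $k$-step chain has drift $(m-k)L$. By Lemma 5.2, the value $k=m$ is optimal for some real parameter $\hat v$. Thus
$$\mathcal E^*-\mu m=F^\circ_{\hat v}=\max_vF_v^\circ .$$
The function $F_v^\circ$ is concave in $v$. By Lemma 5.1, w.o.p. $F^\circ_{\pm\theta/B}<F_0^\circ$. Hence $|\hat v|\le\theta/B$.

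Let $v_0$ be a maximizer of $\omega$ on $[-\theta/B,\theta/B]$; it is deterministic. For $v$ in this interval put $Q_v=F_v-F_{v_0}$. Lemma 5.1(c) gives $\mathbf EQ_v(0,n)\le\Lambda\sqrt L$.

On intervals of length at most $BN_0$, minimizing chains have drift at most $\Lambda\theta B\ell$. So $|Q_v|\le\Lambda\sqrt L$ on such intervals. By (5.1) and a grid in $v$, w.o.p.
$$\sup_{|v|\le\theta/B}Q_v(0,n)\le\Lambda\sigma/\sqrt B.$$
Since $F^\circ_{\hat v}\ge F^\circ_{v_0}$, Lemma 5.1(b) gives
$$\mathcal E^*-\mu m=F_{v_0}(0,n)+O(\Lambda\sigma/\sqrt B).\tag{5.3}$$

Now divide $[0,n]$ into $B$ equal intervals, and let $Y_1,\dots,Y_B$ be the values of $F_{v_0}$ on them. These variables are independent and identically distributed. By Lemma 5.1, w.o.p.
$$F_{v_0}(0,n)=\sum_{j=1}^BY_j+O(B\Lambda\sqrt L),\qquad|Y_j-\mathbf EY_j|\le\Lambda\sigma/\sqrt B.\tag{5.4}$$

Choose $B$ so that $\Lambda/\sqrt B=o(\Lambda_4^{-1/2})$. Then choose $C_0$ so that all preceding requirements hold for $m/\ell\ge\log^{C_0}n$, and so that $B\Lambda\sqrt L=o(\sigma\Lambda_4^{-1/2})$.

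By Lemma 5.4, the errors in (5.3) and (5.4) are of smaller order than the standard deviation, both w.o.p. and in $L^2$. The same is true of each centred summand. Lindeberg's theorem gives asymptotic normality of $\mathcal E^*$, standardized by its own mean and variance. Lemma 2.2 transfers this to $H_i$. Since $m/\ell=(m/n^{3/5})^{5/2}$, the theorem follows. $\square$

*Proof of Theorem 1.* Part (a) was proved after (4.1). For $m/\ell\ge\log^{C_0}n$, the bounds (2.3) follow from (5.3), Lemma 5.1(c) and Lemma 5.4. For the remaining $m$ they are given by Lemma 4.3. $\square$

## 6. The constants and the remaining questions

Koroleva and Nikitin [2] observed that $K_{1m}\sim K_{4m}$ and $K_{2m}\sim K_{3m}$ as $m\to\infty$. In view of the general formula for the constant in [4], this reflects the equalities $\kappa_1=\kappa_4$ and $\kappa_2=\kappa_3$.

Lemma 2.2 shows that in the range (2.1) the coincidence holds for the random variables themselves. The four quantities $\Delta_i/\kappa_i$ agree up to an error of smaller order than their standard deviation. Each measures the least sum of cubes of the central angles.

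We have not determined $\mu_0$, nor removed the logarithmic factors. Those factors come from bounding the local quantity in (3.6) by the largest gap in the process. We have also not found the limit law at or below the threshold. Theorem 3(b) suggests a Gumbel law for $n^\varepsilon\le m\le n^{3/5-\varepsilon}$, but this remains a conjecture.

## References

1. W. Lao, M. Mayer, $U$-max-statistics. *J. Multivariate Anal.* 99 (2008), 2039–2052.
2. E. V. Koroleva, Ya. Yu. Nikitin, $U$-max-statistics and limit theorems for perimeters and areas of random polygons. arXiv:1301.1360.
3. Ya. Yu. Nikitin, T. A. Polevaya, Limit theorems for areas and perimeters of random inscribed and circumscribed polygons. *Zap. Nauchn. Sem. POMI* 486 (2019), 200–213.
4. Ya. Yu. Nikitin, E. N. Simarova, Generalized limit theorems for $U$-max statistics. arXiv:2010.04460.
5. E. N. Simarova, Extremal random beta polytopes. *Zap. Nauchn. Sem. POMI* 501 (2021), 276–301.
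6. S. Chatterjee, P. S. Dey, Central limit theorem for first-passage percolation time across thin cylinders. arXiv:0911.5702.
7. P. S. Dey, M. Joseph, R. Peled, Longest increasing path within the critical strip. arXiv:1808.08407.
8. A. Dunlap, Y. Gu, T. Komorowski, Fluctuation exponents of the KPZ equation on a large torus. arXiv:2111.03650.
9. Y. Gu, J. Quastel, Integration by parts and invariant measure for KPZ. arXiv:2409.08465.
10. F. Rassoul-Agha, X. Shen, R. Zhang, G. Zheng, Coalescence and fluctuations of O'Connell–Yor polymers via the free-energy correlation profile. arXiv:2609.02064.
11. Y. Gu, J. Quastel, T. Xian, Height function covariance and point-to-line coalescence in the directed landscape. arXiv:2611.33444.
12. Y. Bakhtin, Inviscid Burgers equation with random kick forcing in noncompact setting. *Electron. J. Probab.* 21 (2016).
13. C. M. Newman, M. S. T. Piza, Divergence of shape fluctuations in two dimensions. *Ann. Probab.* 23 (1995), 977–1005.
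14. S. Chatterjee, The universal relation between scaling exponents in first-passage percolation. *Ann. of Math.* 177 (2013), 663–697.
15. B. Kołodziejek, E. Sorensen, X. Zeng, KPZ and Edwards–Wilkinson scale fluctuation bounds for a generalized class of lattice growth models. arXiv:2612.24334.
16. G. Last, M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
17. C. H. Dowker, On minimum circumscribed polygons. *Bull. Amer. Math. Soc.* 50 (1944), 120–122.
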